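\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bX}{\bm{X}}
\newcommand{\Law}{\mathsf{P}}
\newcommand{\GP}{\mathsf{GP}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\bt}{{\bar\tau}}

\title{Dynamical Mean-Field Theory as a Static Contraction:\\
A Short Proof for General Flows and Diagonal Linear Networks}
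\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nishiyama and Imaizumi characterize a class of high-dimensional flows with sub-Gaussian data by dynamical mean-field theory (DMFT). They show that the DMFT equation has a unique solution, and that the empirical law of the trajectories converges to it almost surely in Wasserstein-2 distance. We give a short, self-contained proof of both theorems under weaker assumptions. An exponential weight in time turns the flow into a contractive fixed-point equation. The limit solves the same equation with the data matrix replaced by an explicit bounded operator, and removing a single row or column connects the two. No result on approximate message passing or universality is used. We also find a gap in the original application to truncated diagonal linear networks, whose drift is not Lipschitz. We close it for networks without weight decay, and for networks initialized below the truncation level under a mild condition on the cutoff. The other cases of that application remain unproved.
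\end{abstract}

\section{INTRODUCTION}

Training dynamics driven by a large random data matrix can often be summarized by one coordinate, which feels a Gaussian field and a memory of its own past. Dynamical mean-field theory (DMFT) determines the field and the memory self-consistently. \citet{NI}, cited below as NI, used this description to study diagonal linear networks (DLNs). Their rigorous theory consists of two theorems on a general class of flows. Theorem~3 of NI gives well-posedness of the DMFT equation, and Theorem~4 gives convergence to it. Their Corollary~5, stated informally in their Section~6, specializes these to truncated DLNs.

The proof adapts that of \citet{CCM} and has many layers. Auxiliary integro-differential equations define spaces of correlation and response kernels, on which the DMFT map is shown to contract. The flow is then discretized and rewritten as approximate message passing (AMP), and the AMP universality theorem of \citet{WZF} is applied. Finally, state evolution is matched with a discrete DMFT equation, which is shown to converge to the continuous one. This suggests two questions.
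\begin{enumerate}
\item Can the elementary stability of the flow replace the stability theory of the kernels?
\item Can convergence and universality be proved together, with no induction over time steps?
\end{enumerate}

\paragraph{Contributions.} We answer both questions positively.
\begin{itemize}
\item We prove Theorems~3 and~4 of NI in full (Theorems~\ref{thm:sol} and~\ref{thm:flow}). The randomness of the data is handled by \emph{one Taylor expansion, one Schur complement and one moment estimate}. The only facts about the data that we import are three textbook concentration inequalities.
\item We weaken the assumptions. Jacobians need only be continuous, the initial data need only converge in $W_2$, and the drift need not be Lipschitz.
\item The last point matters for DLNs, which never satisfy the Lipschitz assumption of NI. We prove the DLN statement (Corollary~\ref{cor:dln}) without weight decay, and with weight decay when training starts below the truncation level and the cutoff satisfies a mild condition. We do not prove its remaining cases, and the argument of NI does not cover them either.
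\end{itemize}

\subsection{Related Work}

\paragraph{Proofs of DMFT.}
Discrete-time algorithms have been treated by Gaussian coupling \citep{Reeves} and by leave-$k$-out expansions \citep{BHX,Han}. Closest to our work, \citet{DGPZ} make the dynamical cavity method rigorous for i.i.d.\ sub-Gaussian data. They obtain convergence in probability in discrete time, through bounds on derivatives of all orders that are proved by induction over the iterations. Each of these results could replace at most the AMP layer described above; the continuous-time layers would remain. \citet{Bosch} treats the whole trajectory as one static problem and projects it in time, as we do. His interpolation argument gives rates, but it requires Gaussian data and, in continuous time, convex losses.

\paragraph{Sources of the Ideas.}
The exponential weight is due to \citet{Bielecki}. Our cavity step \citep{MPV} follows the leave-one-out analysis of M-estimators \citep{ElKaroui}, with contraction in the role of strong convexity. A dynamical cavity argument for response functions appears in \citet{Fan}. The moment estimate is modeled on \citet{Chatterjee} and \citet{LS}, and preliminary smoothing is used by \citet{CL}. The splitting of a random matrix into a Gaussian part and a correction is familiar from \citet{Yang} and \citet{JP}, and \citet{CCFF} use a limiting operator for linear networks. \citet{CCMa} describe infinite ResNets through isonormal maps and their adjoints, and recover DMFT by Gaussian integration by parts; identity \eqref{eq:stein} is of the same kind. What we add is the combination. It lets us make every approximation in a Lipschitz fixed-point equation, so that response kernels never have to be compared.

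\section{PRELIMINARIES}

\subsection{Notation and Standard Facts}

We write $|\cdot|$ for the norm of a vector and $\|\cdot\|$ for the operator norm. The operator $y\mapsto\langle m,y\rangle m$ is $m\otimes m$, the law of $Y$ is $\Law(Y)$, and $\GP(0,C)$ is a centered Gaussian process with kernel $C$. Constants $C,c>0$ do not depend on $d$.

Suppose that $\bX\in\R^{n\times d}$, with $n=O(d)$, and a vector $x$ each have independent centered entries of sub-Gaussian norm $O(d^{-1/2})$. By \citet[Theorems 4.4.5, 2.6.3 and 6.2.1]{Vershynin}, there is a constant $K$ such that, for deterministic $y,G$ and $s\ge1$,
\begin{gather}
\PP(\|\bX\|>K)\le 2e^{-d},\label{eq:norm}\\
\PP\big(|y^\top x|>s|y|/\sqrt d\big)\le 2e^{-cs^2},\qquad
\PP\big(|x^\top Gx-\E x^\top Gx|>s\|G\|_F/d\big)\le 2e^{-cs}.\label{eq:conc}
\end{gather}
Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments. It is also equivalent to convergence of the integrals of all continuous functions of quadratic growth \citep[Theorem 6.9]{Villani}. In particular, continuous maps of linear growth preserve it.

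\subsection{Setup}

\paragraph{General Flow.}
Let $\theta\in\R^{k_0}$, $f,g\in\R^k$ and $z\in\R$. Given functions $\ell_t(f;z),w_t(\theta)\in\R^k$ and $p_t(g,\theta)\in\R^{k_0}$, which act on each row of a matrix, we study the flow in $\R^{d\times k_0}$ defined by
\begin{equation}\label{eq:flow}
\dot{\bm\theta}(t)=p_t(\bm g(t),\bm\theta(t)),\qquad
\bm g(t)=\delta^{-1}\bX^\top\ell_t(\bm f(t);\bm z),\qquad
\bm f(t)=\bX w_t(\bm\theta(t)).
\end{equation}

\paragraph{DMFT Equation.}
The laws of $\theta(0)$ and $z$ are given. Abbreviate $w(t)=w_t(\theta(t))$, $\ell(t)=\ell_t(f(t);z)$ and $B(t)=\nabla_f\ell_t(f(t);z)$. The system $\mathfrak S$ of NI consists of $\dot\theta(t)=p_t(g(t),\theta(t))$ and
\begin{gather}
g(t)=\frac{u_g(t)}{\delta}+\Gamma(t)w(t)+\int_0^tR_\ell(t,s)w(s)\de s,\qquad u_g\sim\GP(0,\delta C_\ell),\label{eq:g}\\
f(t)=u_f(t)+\int_0^tR_w(t,s)\ell(s)\de s,\qquad u_f\sim\GP(0,C_w),\label{eq:f}\\
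C_w(t,s)=\E\, w(t)w(s)^\top,\quad C_\ell(t,s)=\E\,\ell(t)\ell(s)^\top,\quad
\Gamma=\E B,\quad R_w=\E q_w,\quad R_\ell=\E q_\ell.\notag
\end{gather}
Here $u_g$ is independent of $\theta(0)$, and $u_f$ of $z$. The pathwise responses $q_w,q_\ell$ vanish for $t<s$. For $t\ge s$ they are defined by $q_w(t,s)=\nabla w_t(\theta(t))\rho(t,s)$ and
\begin{align}
\partial_t\rho(t,s)&=\nabla_\theta p_t\,\rho(t,s)+\nabla_gp_t\Big[\Gamma(t)q_w(t,s)+\int_s^tR_\ell(t,r)q_w(r,s)\de r\Big],\quad \rho(s,s)=\frac{\nabla_gp_s}{\delta},\label{eq:qw}\\
q_\ell(t,s)&=B(t)\Big[R_w(t,s)B(s)+\int_s^tR_w(t,r)q_\ell(r,s)\de r\Big],\label{eq:ql}
\end{align}
with the Jacobians of $p$ evaluated along $(g,\theta)$. Kernels and processes are understood to be measurable, with locally integrable paths.

\paragraph{Truncated DLNs.}
Let $L\ge2$ be an integer and $\lambda\ge0$. Let $\eta_M$ be a smooth cutoff, equal to $x$ on $[-M,M]$ and to zero for $|x|\ge M+1$. Put $\psi(u)=u^{L-1}\eta_M'(u^L)$. The network has weights $\bm w=(\eta_M(\bm u^L)-\eta_M(\bm v^L))/L$, and its gradient flow is
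\begin{equation}\label{eq:dln}
\dot{\bm u}=-\tfrac12(\lambda\bm u+\psi(\bm u)\odot\bm g),\quad
\dot{\bm v}=-\tfrac12(\lambda\bm v-\psi(\bm v)\odot\bm g),\quad
\bm g=\delta^{-1}\bX^\top(\bX(\bm w-\bm w^*)-\bm\xi),
\end{equation}
where $\odot$ is the entrywise product. This is \eqref{eq:flow} with $k=1$, $\theta=(u,v,w^*)$, $w_t(\theta)=w-w^*$, $z=\xi$ and $\ell_t(f;\xi)=f-\xi$. Then $\Gamma=1$, and $\mathfrak S$ is the DMFT equation that NI associate with this flow, in which both response kernels carry the opposite sign.

\subsection{Statements of the Results}

\begin{assumption}\label{ass:data}
The entries of $\bX$ are independent and centered, with variance $1/d$ and sub-Gaussian norm at most $C/\sqrt d$. As $d\to\infty$, $n/d\to\delta\in(0,\infty)$. The pair $(\bm\theta(0),\bm z)$ is independent of $\bX$, and the empirical laws of the rows of $\bm\theta(0)$ and $\bm z$ converge almost surely in $W_2$ to $\Law(\theta(0))$ and $\Law(z)$.
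\end{assumption}

\begin{assumption}\label{ass:coef}
The rows of $\bm\theta(0)$ and the variable $\theta(0)$ lie in a Borel set $Z_1$. For some $\Lambda$:
\begin{enumerate}[label=(\roman*)]
\item $\ell$ and $w$ are $\Lambda$-Lipschitz. The functions $p,\nabla_gp,\nabla_\theta p,\nabla w,\nabla_f\ell$ are continuous in $(t,\theta,f,g)$.
\item $|p_t(g,\theta)|\le\Lambda(1+t+|g|+|\theta|)$, $\|\nabla_gp\|\le\Lambda$ and $\|\nabla_\theta p\|\le\Lambda(1+|g|)$.
\item Let $\dot\theta=p_t(g,\theta)$, with any initial value in $Z_1$ and any locally square integrable input $g$. Then the solution of $\partial_tS(t,s)=\nabla_\theta p_t\,S(t,s)$, $S(s,s)=\nabla_gp_s$, satisfies $\|S(t,s)\|\le\Lambda e^{\Lambda(t-s)}$ for $t\ge s$.
\end{enumerate}
\end{assumption}

NI take $k_0=k$ and assume that $\ell,w,p$ and their Jacobians are Lipschitz. By Gr\"onwall's inequality, this implies Assumption~\ref{ass:coef} with $Z_1=\R^k$.

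\begin{theorem}\label{thm:sol}
Let Assumption~\ref{ass:coef} hold and let $\E|\theta(0)|^2+\E|\ell_0(0;z)|^2<\infty$. For every $T>0$, the system $\mathfrak S$ has a solution on $[0,T]$ in which $\theta,g,f$ have continuous paths. The kernels and the laws of $(\theta,g)$ and $(z,f)$ are unique among all solutions with bounded $(C_w,R_w)$. Moreover, $\|\Gamma\|\le\Lambda$ and, with $C$ independent of $T$,
\[
\|R_w(t,s)\|+\|R_\ell(t,s)\|\le Ce^{C(t-s)},\qquad \|C_w(t,t)\|+\|C_\ell(t,t)\|\le Ce^{Ct}.
\]
\end{theorem}

By uniqueness, these solutions combine into one on $[0,\infty)$.

\begin{theorem}\label{thm:flow}
Let Assumptions~\ref{ass:data} and~\ref{ass:coef} hold, and equip paths on $[0,T]$ with the supremum norm. Almost surely, the empirical laws of $(\theta_j)_{j\le d}$ and $(z_i,f_i)_{i\le n}$ converge in $W_2$ to $\Law(\theta)$ and $\Law(z,f)$.
\end{theorem}

NI pass to DLNs by asserting that \eqref{eq:dln} meets their Lipschitz assumption. It does not. The derivative of the drift in $u$ is $-\frac12(\lambda+\psi'(u)g)$, which is unbounded in $g$ for every cutoff. We verify condition (iii) instead. Let $I$ be the component of $\{\eta_M'>0\}$ that contains $[-M,M]$.

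\begin{corollary}\label{cor:dln}
Consider \eqref{eq:dln} under Assumption~\ref{ass:data}, and suppose that one of the following holds.
\begin{enumerate}[label=(\Alph*)]
\item $\lambda=0$.
\item The initial values of $u^L$ and $v^L$, including those of the limit, lie in $I$, and $x\eta_M''(x)\le C\eta_M'(x)$ on $I$.
\end{enumerate}
Then the conclusions of Theorems~\ref{thm:sol} and~\ref{thm:flow} hold. In particular, the empirical law of $(u_j,v_j,w_j,w_j^*)_{j\le d}$ converges almost surely in $W_2$ to its DMFT counterpart.
\end{corollary}

The cutoff constructed by NI satisfies the inequality in (B); see Section~\ref{sec:dln}. For their two-layer model with $\bm u(0)=\bm v(0)=\alpha\bm 1$, the corollary therefore covers all $\lambda\ge0$ and all $M\ge\alpha^2$.

\subsection{Overview of the Proof}

\begin{enumerate}[label=\Roman*.]
\item We write the flow as a contraction $h=AF(h)$ and the DMFT equation as $h=\cA F(h)$ (Section~\ref{sec:fixed}).
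\item We connect the two equations by removing one site, when $F$ is smooth and finite-dimensional. Both equations are stable under approximation of $F$, so the general case follows (Section~\ref{sec:cavity}).
\item We read off the statements about paths and kernels (Section~\ref{sec:proofs}).
\end{enumerate}

\section{FIXED-POINT FORMULATION}\label{sec:fixed}

Fix $K\ge2(1+\delta)$ such that \eqref{eq:norm} holds for the given data and for Gaussian data, and set $\varepsilon=1/(2K)$. We will often use that a $\frac12$-Lipschitz map $\mathcal T$ with fixed point $h$ satisfies
\begin{equation}\label{eq:stab}
|y-h|\le2\,|y-\mathcal Ty|\qquad\text{for all }y.
\end{equation}

\subsection{The Flow as a Contraction}\label{sec:contr}

Replacing $\ell$ by $c\ell$ and $p_t(g,\theta)$ by $p_t(g/c,\theta)$ leaves $\theta$ and $f$ unchanged, both in \eqref{eq:flow} and in $\mathfrak S$. It multiplies $g,\Gamma,R_\ell$ by $c$, $C_\ell$ by $c^2$ and $R_w$ by $1/c$. After enlarging $\Lambda$, we may thus assume that $\ell$ is $\varepsilon$-Lipschitz.

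Let $H=L^2([0,T],e^{-2\beta t}\mathrm dt;\R^k)$. There are two types of \emph{sites}: the $d$ coordinates, which form $V_1$, and the $n$ samples, which form $V_2$. Write $\bt=3-\tau$ for the type opposite to $\tau$, and put $\kappa_1=1$, $\kappa_2=\delta$. A site of type $\tau$ has a \emph{label} $\zeta\in Z_\tau$, namely $\theta(0)$ or $z$, with limiting law $P_\tau$. (If $z$ is not square integrable in Theorem~\ref{thm:sol}, use the label $(\arctan z,\ell_0(0;z))$.) Each site converts a field $h\in H$ into an output in $H$:
\[
F_1(h,\theta(0))(t)=w_t(\theta(t))\quad\text{with }\dot\theta=p_t(h/\delta,\theta),\qquad
F_2(h,z)(t)=\ell_t(h(t);z).
\]
By (ii) and (iii), the map $(h,\theta(0))\mapsto\theta\in C([0,T])$ is continuous, of linear growth, and Lipschitz in $h$. The Gateaux derivative $D_2$ of $F_2$ in $h$ is multiplication by $B(t)$. The Gateaux derivative $D_1$ of $F_1$ is the integral operator with kernel
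\[
D_1(t,s)=\delta^{-1}\nabla w_t(\theta(t))\,S(t,s)\,\bm 1_{s\le t}.
\]
Young's inequality gives $\|D_1\|\le\Lambda^2/(\delta(\beta-\Lambda))\le\varepsilon$ for all large $\beta$, independently of $T$. Hence:
\begin{enumerate}[label=(S)]
\item $F_\tau\colon H\times Z_\tau\to H$ is continuous, it is $\varepsilon$-Lipschitz and Gateaux differentiable in $h$, and $|F_\tau(0,\zeta)|\le C(1+|\zeta|)$.
\end{enumerate}
Let $F$ act site by site. The fields $h=(\delta\bm g,\bm f)\in H^{d+n}$ of the flow satisfy
\begin{equation}\label{eq:finite}
h=AF(h),\qquad A=\begin{pmatrix}0&\bX^\top\\ \bX&0\end{pmatrix}.
\end{equation}
When $\|A\|\le K$, the right-hand side is $\frac12$-Lipschitz for the norm $\|h\|_2=(\sum_a|h_a|^2)^{1/2}$.

Until Section~\ref{sec:proofs}, time plays no role. We let $H$ be any separable Hilbert space and $F$ any pair of maps satisfying (S).

\subsection{The Limiting Operator}

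Let $\Omega_\tau=Z_\tau\times\R^{\mathbb N}$ carry a label $\zeta_\tau\sim P_\tau$ and, independently, i.i.d.\ standard Gaussians $(\gamma_{\tau,i})_{i\ge1}$. On the disjoint union $\Omega=\Omega_1\sqcup\Omega_2$, let $\nu$ be the measure that weights the probability on $\Omega_\tau$ by $\kappa_\tau$. A function $m$ on $\Omega$ is a pair of random variables $(m_1,m_2)$. Choose orthonormal bases $(e_{\tau,i})_i$ of $L^2(\Omega_\tau,\nu)$ and define
\[
Je_{\bt,i}=\gamma_{\tau,i},\qquad \cA=J+J^*.
\]
Then $\|J\|=\max_\tau\sqrt{\kappa_\tau}\le K/2$. These operators extend with the same norms to $L^2(\nu;H)$, whose norm we denote by $\|\cdot\|_\nu$. Explicitly,
\begin{equation}\label{eq:J}
(Jm)_\tau=\sum_ic_i\gamma_{\tau,i}\qquad\text{if}\qquad m_\bt=\sum_ic_ie_{\bt,i},\quad c_i\in H.
\end{equation}
So $(Jm)_\tau$ is centered Gaussian and independent of $\zeta_\tau$, with covariance $\sum_ic_i\otimes c_i=\kappa_\bt\,\E\, m_\bt\otimes m_\bt$.

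Since $\|\cA\|\le K$, Banach's theorem gives a unique $h^\infty\in L^2(\nu;H)$ with
\begin{equation}\label{eq:limit}
h^\infty=\cA F(h^\infty).
\end{equation}
We put $m^\infty=F(h^\infty)$.

\subsection{The DMFT Equation in Operator Form}

Let $\cB$ be the set of pairs $R=(R_1,R_2)$ of operators on $H$ with $\|R_\tau\|\le1$. We omit the type when no confusion can arise. For $R\in\cB$, let $\Psi_R(U,\zeta)$ be the unique solution $m$ of
\[
m=F(U+Rm,\zeta),
\]
and put $h=U+Rm$. By \eqref{eq:stab}, $\Psi$ is continuous in $(R,U,\zeta)$, of linear growth, and $2\varepsilon$-Lipschitz in $U$. Its Gateaux derivative in $U$ is
\[
Q=(1-DR)^{-1}D,\qquad D=D(h,\zeta),
\]
because $m+sQy$ solves the equation at $U+sy$ up to $o(s)$.

Given random pairs $(\zeta_\tau,h_\tau)$, define for every $R\in\cB$
\[
\Phi_h(R)_\bt=\kappa_\tau\,\E\big[(1-D_\tau R_\tau)^{-1}D_\tau\big],\qquad D_\tau=D_\tau(h_\tau,\zeta_\tau),
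\]
where the expectation is taken after applying the operator to a vector. For fixed $D$ we have $\|Q\|\le1/K$ and $Q(R)-Q(R')=Q(R)(R-R')Q(R')$. Hence, for fixed $h$, the map $\Phi_h$ is a contraction of $\cB$.

\begin{definition}
A \emph{static solution} consists of $R\in\cB$, labels $\zeta_\tau\sim P_\tau$, and centered Gaussian elements $U_\tau$ of $H$ independent of $\zeta_\tau$, such that $m=\Psi_R(U,\zeta)$ and $h=U+Rm$ satisfy
\[
\operatorname{Cov}(U_\bt)=\kappa_\tau\,\E\, m_\tau\otimes m_\tau,\qquad R=\Phi_h(R).
\]
\end{definition}

\begin{lemma}\label{lem:static}
\begin{enumerate}[label=(\alph*)]
\item In every static solution, $(\zeta,U,h)_\tau$ has the law of $(\zeta,Jm^\infty,h^\infty)_\tau$, and $R$ is the fixed point of $\Phi_{h^\infty}$.
\item If $J^*m^\infty=Rm^\infty$ for some $R\in\cB$, then there is a static solution on $\Omega$ with $U=Jm^\infty$ and $h=h^\infty$.
\end{enumerate}
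\end{lemma}

\begin{proof}
We first show that, for $m\in L^2(\nu;H)$ and $R\in\cB$,
\begin{equation}\label{eq:stein}
m=\Psi_R(Jm,\zeta)\quad\Longrightarrow\quad J^*m=\Phi_h(R)\,m,\qquad\text{where } h=Jm+Rm.
\end{equation}
Expand $m_\bt$ as in \eqref{eq:J}. As a function of $\gamma_{\tau,i}$ alone, $m_\tau$ is Lipschitz with derivative $Q_\tau c_i$. Gaussian integration by parts gives $\E[\gamma_{\tau,i}m_\tau]=\E[Q_\tau]c_i$, so
\[
(J^*m)_\bt=\sum_i\kappa_\tau\E[\gamma_{\tau,i}m_\tau]\,e_{\bt,i}=\kappa_\tau\E[Q_\tau]\,m_\bt .
\]

(a) Realize each $U_\tau$ on $\Omega_\tau$ as a function of the $\gamma_{\tau,i}$, and iterate the contraction $U\mapsto J\Psi_R(U,\zeta)$ of $L^2(\nu;H)$. By \eqref{eq:J} and the covariance condition, each step preserves the law of $(\zeta_\tau,U_\tau)$. The limit is thus a copy of the static solution in which $U=Jm$. By \eqref{eq:stein}, $J^*m=Rm$. Hence $h=\cA F(h)$, so $h=h^\infty$ and $R=\Phi_{h^\infty}(R)$.

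(b) If $J^*m^\infty=Rm^\infty$, then $h^\infty=Jm^\infty+Rm^\infty$, and \eqref{eq:stein} gives $J^*m^\infty=\Phi_{h^\infty}(R)m^\infty$. The set of such $R$ is therefore closed, nonempty and invariant under $\Phi_{h^\infty}$. It contains the fixed point, which defines a static solution by \eqref{eq:J}.
\end{proof}

\section{CAVITY ANALYSIS}\label{sec:cavity}

\begin{proposition}\label{prop:main}
Assume \textup{(S)}. There is a static solution on $\Omega$ with $U=Jm^\infty$ and $h=h^\infty$. Under Assumption~\ref{ass:data}, the empirical law of $(\zeta_a,h_a)_{a\in V_\tau}$ in \eqref{eq:finite} converges almost surely in $W_2$ to $\Law(\zeta_\tau,h^\infty_\tau)$.
\end{proposition}

The first claim does not involve the data. For it we may take Gaussian $\bX$ and i.i.d.\ labels, so Assumption~\ref{ass:data} is in force throughout this section.

Call $F$ \emph{regular} if $\dim H<\infty$, $F$ is bounded, and $D$ is jointly continuous and Lipschitz in $h$ uniformly in $\zeta$. We treat regular $F$ first.

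\subsection{Removing One Site}

Let $m=F(h)$, let $D$ be block diagonal with blocks $D_b=D(h_b,\zeta_b)$, and put $Q=(1-DA)^{-1}D$. The empirical response, covariance and cavity fields are
\begin{equation}\label{eq:emp}
\hat R_\bt=\frac1d\sum_{b\in V_\tau}Q_{bb},\qquad
\hat\Sigma_\bt=\frac1d\sum_{b\in V_\tau}m_b\otimes m_b,\qquad
U_b=h_b-\hat R_\tau m_b\quad(b\in V_\tau).
\end{equation}
If $\|A\|>K$, we replace $A$ by zero in \eqref{eq:finite} and in these definitions. Then always $\|Q\|\le1/K$, so $\hat R\in\cB$ for large $d$.

Fix $a\in V_\tau$. Let $A^\circ$ be $A$ without row and column $a$, and mark by $\circ$ the objects built in the same way from $A^\circ$. Given the labels, they are independent of the deleted column $x=(A_{ba})_{b\ne a}$. We also view $x$ as the map $y\mapsto(x_by)_{b\ne a}$ on $H$.

Write $Y\approx Y'$ if, for all $c,p>0$ and all large $d$, we have $|Y-Y'|\le d^{c-1/2}$ with probability at least $1-d^{-p}$. This is meant conditionally on the labels, and uniformly in the labels and sites. By a union bound, such an estimate holds at all sites simultaneously.

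\begin{lemma}\label{lem:cavity}
For regular $F$, $a\in V_\tau$ and $b\ne a$,
\[
U_b\approx U_b^\circ,\qquad \hat\Sigma\approx\hat\Sigma^\circ,\qquad
U_a\approx x^\top m^\circ,\qquad Q_{aa}\approx(1-D_a\hat R_\tau)^{-1}D_a .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:norm} we may work on the event $\|A\|\le K$, where also $\|A^\circ\|\le K$ and $|x|\le K$. Let $h'$ and $D'$ be the restrictions of $h$ and $D$ to the sites $b\ne a$. Then
\[
h'=A^\circ F(h')+xm_a,\qquad h_a=x^\top F(h').
\]

\emph{Taylor expansion.} Put $\Delta=(1-A^\circ D^\circ)^{-1}xm_a$. The inverse has norm at most $2$ and is independent of $x$, and $m_a$ is bounded. So \eqref{eq:conc} gives $\max_b|\Delta_b|\approx0$, and therefore
\[
\|F(h^\circ+\Delta)-m^\circ-D^\circ\Delta\|_2\le C\sqrt d\,\max_b|\Delta_b|^2\approx0 .
\]
Thus $h^\circ+\Delta$ solves the equation for $h'$ up to an error of norm $\approx0$. By \eqref{eq:stab}, $\|h'-h^\circ-\Delta\|_2\approx0$. It follows that $h_b\approx h_b^\circ$, $m_b\approx m_b^\circ$, $\hat\Sigma\approx\hat\Sigma^\circ$ and $\|D'-D^\circ\|\approx0$. Since $D^\circ\Delta=Q^\circ xm_a$, we also obtain
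\begin{equation}\label{eq:ha}
h_a\approx x^\top m^\circ+(x^\top Q^\circ x)\,m_a,\qquad x^\top Q^\circ x\approx\hat R_\tau^\circ .
\end{equation}
The second relation is \eqref{eq:conc}, applied to each of the $(\dim H)^2$ entries with $\|Q^\circ\|_F\le C\sqrt d$.

\emph{Schur complement.} Let $Q'=(1-D'A^\circ)^{-1}D'$. The difference
\[
Q'-Q^\circ=(1-D'A^\circ)^{-1}(D'-D^\circ)(1-A^\circ D^\circ)^{-1}
\]
has norm $\approx0$. Solve the rows $b\ne a$ of $Q=D+DAQ$, and substitute the result into row $a$. This gives
\[
Q_{bb}=Q'_{bb}+(Q'x)_bQ_{ab},\qquad Q_{ba}=(Q'x)_bQ_{aa},\qquad Q_{aa}=D_a+D_a(x^\top Q'x)Q_{aa}.
\]
By Cauchy--Schwarz, $\sum_{b\neq a}\|(Q'x)_bQ_{ab}\|\le\dim H\,\|Q'x\|\,\|Q\|\le C$. Hence $\hat R\approx\hat R^\circ$, which gives $U_b\approx U_b^\circ$. By \eqref{eq:ha}, it also gives $U_a\approx x^\top m^\circ$ and $x^\top Q'x\approx\hat R_\tau$. The equation for $Q_{aa}$ now yields the last claim.
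\end{proof}

\subsection{The Cavity Fields Are Gaussian}

\begin{lemma}\label{lem:gauss}
Let $F$ be regular. Let $\varphi(\zeta,U)$ be $|U|^2$, or the real or imaginary part of $e^{i\langle\omega,\zeta\rangle+i\langle\omega',U\rangle}$. Let $\bar\varphi(\zeta,\Sigma)$ be its mean over $U\sim\mathcal N(0,\Sigma)$. Then the average $\bar Y$ of
\[
Y_a=\varphi(\zeta_a,U_a)-\bar\varphi(\zeta_a,\hat\Sigma_\tau),\qquad a\in V_\tau,
\]
tends to zero almost surely.
\end{lemma}

\begin{proof}
Fix $a$, and let $\E_x$ denote the expectation over $x$ alone. We have
\[
\E_x\varphi(\zeta_a,x^\top m^\circ)=\bar\varphi(\zeta_a,\hat\Sigma_\tau^\circ)+O(d^{-1/2}).
\]
For $|U|^2$ this is exact. In the other cases, multiply the relations $\E_xe^{ix_b\langle\omega',m_b^\circ\rangle}=e^{-\langle\omega',m_b^\circ\rangle^2/(2d)}+O(d^{-3/2})$ over $b\in V_\bt$.

By \eqref{eq:conc} and Lemma~\ref{lem:cavity}, the variables $x^\top m^\circ$, $U_b$ and $Y_b$ are at most $d^c$ in size with probability $1-d^{-p}$, for all $c,p>0$ and large $d$. Also, $\bar\varphi$ is Lipschitz in $\Sigma$. Lemma~\ref{lem:cavity} therefore gives
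\[
Y_a\approx \tilde Y_a:=\varphi(\zeta_a,x^\top m^\circ)-\E_x\varphi(\zeta_a,x^\top m^\circ),\qquad \bar Y\approx\bar Y^\circ,
\]
where $\bar Y^\circ$ is the average formed in the system without $a$. Since $\bar Y^\circ$ does not depend on $x$, we have $\E[\tilde Y_a(\bar Y^\circ)^7]=0$. For every $p$ and large $d$, with probability $1-d^{-p}$,
\[
|Y_a\bar Y^7-\tilde Y_a(\bar Y^\circ)^7|
\le|Y_a-\tilde Y_a|\,|\bar Y|^7+|\tilde Y_a|\,|\bar Y^7-(\bar Y^\circ)^7|
\le d^{-1/3}(\bar Y^6+d^{-2}).
\]
All four variables are bounded by $Cd(1+|x|^2)$, so the exceptional event contributes negligibly to the expectation. Taking expectations and averaging over $a$, we get
\[
\E\bar Y^8\le d^{-1/3}\,\E\bar Y^6+2d^{-7/3}.
\]
Since $\E\bar Y^6\le(\E\bar Y^8)^{3/4}$, this forces $\E\bar Y^8\le Cd^{-4/3}$. The Borel--Cantelli lemma concludes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

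\paragraph{Regular Maps.}
Fix an outcome for which the labels converge, $\|A\|\le K$ eventually, Lemma~\ref{lem:gauss} holds for $|U|^2$ and all rational $(\omega,\omega')$, and the error in the last relation of Lemma~\ref{lem:cavity} tends to zero uniformly in $a$. These events have probability one.

The sequence $(\hat R,\hat\Sigma)$ is bounded. Consider any subsequence along which it converges, say to $(R,\Sigma)$. By Lemma~\ref{lem:gauss}, the empirical law of $(\zeta_a,U_a)_{a\in V_\tau}$ has asymptotically the second moment and, at rational points, the characteristic function of $P_\tau\otimes\mathcal N(0,\Sigma_\tau)$. So it converges to this law in $W_2$.

By definition, $m_a=\Psi_{\hat R}(U_a,\zeta_a)$ and $h_a=U_a+\hat R_\tau m_a$. Thus $m_a\otimes m_a$ and, up to $o(1)$, $Q_{aa}$ are bounded continuous functions of $(\hat R,U_a,\zeta_a)$. Passing to the limit in \eqref{eq:emp} gives
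\[
\Sigma_\bt=\kappa_\tau\,\E\,m_\tau\otimes m_\tau,\qquad R=\Phi_h(R).
\]
The limit is therefore a static solution. By Lemma~\ref{lem:static}(a), $J^*m^\infty=Rm^\infty$, and the empirical law of $(\zeta_a,h_a)$ tends in $W_2$ to $\Law(\zeta_\tau,h_\tau^\infty)$ along the subsequence. This law does not depend on the subsequence, so the whole sequence converges.

\paragraph{General Maps.}
Let $\Pi_j$ be the orthogonal projections onto increasing finite-dimensional subspaces $H_j$ with dense union. Let $\pi_j$ be the nearest-point projection onto the ball of radius $j$ in $H_j$. Let $\chi_j$ be a smooth probability density on $H_j$ supported in $|y|\le1/j$. Define
\[
F^j(h,\zeta)=\int_{H_j}\pi_jF(\Pi_jh+y,\zeta)\,\chi_j(y)\de y .
\]
These maps are $\varepsilon$-Lipschitz in $h$, are bounded by $C(1+|h|+|\zeta|)$ uniformly in $j$, and converge pointwise to $F$. Each $F^j$ takes values in $H_j$ and is regular there. Let $h^j$ and $h^{\infty,j}$ solve \eqref{eq:finite} and \eqref{eq:limit} with $F^j$ in place of $F$.

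By \eqref{eq:stab} and dominated convergence,
\[
\|h^{\infty,j}-h^\infty\|_\nu\le2K\|(F-F^j)(h^\infty)\|_\nu\longrightarrow0 .
\]
Since $F-F^j$ is $2\varepsilon$-Lipschitz, also $\epsilon_j:=\|(F-F^j)(h^{\infty,j})\|_\nu\to0$. By \eqref{eq:stab} and the regular case, almost surely,
\[
\limsup_{d\to\infty}\frac{\|h-h^j\|_2}{\sqrt d}\le2K\lim_{d\to\infty}\frac{\|(F-F^j)(h^j)\|_2}{\sqrt d}=2K\epsilon_j .
\]
The triangle inequality for $W_2$ now proves the convergence claim.

For existence, the regular case provides $R^j\in\cB$, extended by zero on $H_j^\perp$, such that $m^{\infty,j}=F^j(h^{\infty,j})$ satisfies $J^*m^{\infty,j}=R^jm^{\infty,j}$. Along a subsequence, $R^j$ converges in the weak operator topology to some $R\in\cB$. Since $m^{\infty,j}\to m^\infty$ in norm, $R^jm^{\infty,j}\to Rm^\infty$ weakly in $L^2(\nu;H)$. Hence $J^*m^\infty=Rm^\infty$, and Lemma~\ref{lem:static}(b) applies. \qed

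\section{PROOFS OF THE MAIN RESULTS}\label{sec:proofs}

We return to the space $H$ and the maps $F$ of Section~\ref{sec:contr}.

\subsection{Proof of Theorem~\ref{thm:sol}}

Identify kernels with integral operators, and $\Gamma,B$ with multiplication operators. The two descriptions of the limit correspond through
\begin{equation}\label{eq:dict}
h=(\delta g,f),\qquad m=(w,\ell),\qquad U=(u_g,u_f),\qquad R_1=\delta(\Gamma+R_\ell),\qquad R_2=R_w .
\end{equation}
By variation of constants, \eqref{eq:qw} is equivalent to
\begin{equation}\label{eq:col}
q_w(\cdot,s)=D_1(\cdot,s)+D_1R_1\,q_w(\cdot,s),
\end{equation}
while \eqref{eq:ql} gives $B+q_\ell=D_2+D_2R_2(B+q_\ell)$. For $R\in\cB$, these equations say that $q_w=Q_1$ and $B+q_\ell=Q_2$, where $Q_\tau=(1-D_\tau R_\tau)^{-1}D_\tau$. So $\mathfrak S$, read in $H$, is the definition of a static solution. It remains to pass between elements of $H$ and values at individual times.

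\paragraph{Existence: Paths.}
Take the static solution of Proposition~\ref{prop:main}, and let $W$ be the Sobolev space $W^{1,2}([0,T];\R^k)$. The operators $J,J^*$ act only on the sample point. They therefore preserve $L^2(\nu;W)$ and commute with evaluation at a time $t$.

By (i) and (ii), $w$ is square integrable with values in $W$. The same then holds, in turn, for $u_f=Jw$ and $f=\cA w$, for $\ell$, and for $u_g=J\ell$ and $\delta g=\cA\ell$. All paths are thus continuous, and by \eqref{eq:J} the processes $u_f,u_g$ have kernels $C_w,\delta C_\ell$. Moreover,
\[
\|f(t)\|_{L^2}+\|g(t)\|_{L^2}\le C\big(1+t+\|\theta(t)\|_{L^2}\big).
\]
By (ii) and Gr\"onwall's inequality, this gives the bounds on $C_w$ and $C_\ell$.

\paragraph{Existence: Kernels.}
Call an operator \emph{causal} if, for every $s$, it preserves the functions that vanish on $[0,s]$. The operators $D_\tau$ are causal. Hence so are the iterates of $\Phi_{h^\infty}$ started at zero, and so is their limit $R$. By (iii),
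\[
|D_1(\cdot,s)|_H\le Ce^{-\beta s},\qquad |(D_1y)(t)|\le Ce^{\beta t}|y|_H .
\]
Also, $D_1y$ is a continuous path, and $s\mapsto D_1(\cdot,s)$ is continuous in $H$. Define $q_w(\cdot,s)=(1-D_1R_1)^{-1}D_1(\cdot,s)$, with pointwise values given by \eqref{eq:col}. This kernel vanishes for $t<s$, is continuous on $t\ge s$, and is bounded by $Ce^{\beta(t-s)}$. It is the kernel of $Q_1$, so $R_2$ has the kernel $R_w=\E q_w$.

The linear Volterra equation \eqref{eq:ql} now has a continuous solution, and $\|q_\ell(t,s)\|\le Ce^{C(t-s)}$ by Gr\"onwall's inequality. Then $Q_2=B+q_\ell$, so $R_1=\delta(\Gamma+R_\ell)$ with $\Gamma=\E B$ and $R_\ell=\E q_\ell$. This turns \eqref{eq:col} into \eqref{eq:qw}. Equations \eqref{eq:g} and \eqref{eq:f} hold in $H$, and by continuity at every time. The constants in the bounds do not depend on $T$, because $\beta$ does not.

\paragraph{Uniqueness.}
Take any solution with bounded $(C_w,R_w)$. By \eqref{eq:ql} and Gr\"onwall's inequality, $R_\ell$ is bounded. Since $\delta\|\Gamma\|\le\delta\varepsilon\le\frac14$, the pair $R$ in \eqref{eq:dict} belongs to $\cB$ for all large $\beta$. The process $u_f$ is a Gaussian element of $H$, so $f\in H$ and $\ell=\Psi_R(u_f,z)$ is square integrable. Hence $u_g$ is a Gaussian element of $H$ as well, and $g\in H$. We thus have a static solution for all large $\beta$.

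By Lemma~\ref{lem:static}(a), any two solutions have the same $R$ and the same laws in $H$. The equations then determine the values at every time, in the following order.
\begin{enumerate}
\item The paths $\theta$ and $Q_1y=D_1(y+R_1Q_1y)$, for $y\in H$, are continuous. This determines $C_w$, and $R_w(t,\cdot)\in L^2$ for every $t$.
\item Equation \eqref{eq:f} determines the law of $(z,f)$. This gives $C_\ell$, $\Gamma$ and, by \eqref{eq:ql}, $R_\ell(t,\cdot)\in L^2$ for every $t$.
\item Equation \eqref{eq:g} determines the law of $(\theta,g)$. Then \eqref{eq:col} determines $R_w(t,s)$, and \eqref{eq:ql} determines $R_\ell(t,s)$, for all $(t,s)$. \qed
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:flow}}

Proposition~\ref{prop:main} gives convergence of the empirical laws of $(\theta_j(0),g_j)$ and $(z_i,f_i)$ for the norm of $H$. The path $\theta_j$ is a continuous function of $(\theta_j(0),g_j)$ of linear growth, which proves the first claim.

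For the second, let $f^r(t)$ be the mean of $f$ over $[t-r,t+r]\cap[0,T]$. The map $f\mapsto f^r$ is bounded from $H$ to $C([0,T])$, so the claim holds for $(z_i,f_i^r)$. Moreover, $\sup_t|f(t)-f^r(t)|^2\le r\int_0^T|\dot f|^2$. We showed above that $\E\int_0^T|\dot f|^2<\infty$ in the limit. In the flow, almost surely for large $d$,
\[
\sum_i\int_0^T|\dot f_i|^2\le K^2\sum_j\int_0^T|\dot w_j|^2\le C\sum_j\big(1+|\theta_j(0)|^2+|g_j|_H^2\big)=O(d).
\]
Let $d\to\infty$ and then $r\to0$. \qed

\subsection{Proof of Corollary~\ref{cor:dln}}\label{sec:dln}

The functions $\eta_M(u^L)$ and $\psi(u)$ are smooth with compact support, so conditions (i) and (ii) hold. For (iii) it suffices to treat $u$, since $v$ obeys the same equation with input $-g$, and $w^*$ is constant. We have
\[
S(t,s)=-\tfrac12\,\psi(u(s))\exp\Big(-\tfrac12\int_s^t\big(\lambda+\psi'(u)g\big)\Big).
\]
We may assume that $\psi(u(s))\ne0$, and we claim that $\psi(u(t))\ne0$ for all $t\ge s$.

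In case (A), the zeros of $\psi$ are equilibria, so they cannot be reached. In case (B), $u$ starts in the bounded interval $(u_-,u_+)=\{u:u^L\in I\}$. The function $\psi$ vanishes at $u_\pm$, and inside the interval only at the equilibrium $0$. While $0<u<u_+$, the distance $y=u_+-u$ satisfies $\dot y=\frac12(\lambda u+\psi(u)g)\ge-C|g|y$, so it stays positive. The same argument applies at $u_-$, and the claim follows.

We can therefore integrate $\frac{\mathrm d}{\mathrm dt}\log|\psi(u)|=-\frac12\big(\lambda u\psi'(u)/\psi(u)+\psi'(u)g\big)$. This eliminates $g$:
\[
S(t,s)=-\tfrac12\,\psi(u(t))\exp\Big(\frac\lambda2\int_s^t\Big(\frac{u\psi'(u)}{\psi(u)}-1\Big)\Big).
\]
In case (A) the exponent vanishes. In case (B), with $x=u^L\in I$,
\[
\frac{u\psi'(u)}{\psi(u)}=L-1+L\,\frac{x\eta_M''(x)}{\eta_M'(x)}\le C .
\]
This proves (iii), so both theorems apply. The network weight $w$ is a Lipschitz function of $(u,v)$, which gives the last assertion. \qed

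\paragraph{The Cutoff of NI.}
Any cutoff returns from $\pm M$ to zero, so the endpoints of $I$ lie in the region $M<|x|<M+1$. The cutoff of NI is real analytic there. Hence $\eta_M'$ vanishes to finite order at the endpoints, and $x\eta_M''\le0$ near them within $I$. On the rest of $I$, $\eta_M'$ is bounded away from zero. This gives the inequality in (B).

\section{DISCUSSION}

After a change of norm, dynamics on a bounded time interval become a weakly coupled static problem. The Gaussian field and the memory term of DMFT are then the two parts $Jm$ and $J^*m$ of a single bounded operator. Universality needs no separate argument, because the law of the entries enters only through \eqref{eq:norm}, \eqref{eq:conc} and one characteristic function.

Corollary~5 of NI is stated for all initial laws and all smooth cutoffs. We leave open the case in which $\lambda>0$ and (B) fails. There, weight decay can carry a coordinate past an unstable equilibrium whose expansion rate grows with $|g|$, so condition (iii) need not hold. For the cutoff of NI, this case arises only if the truncation is already active at initialization.

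\begin{thebibliography}{99}

\bibitem[Bao et~al.(2025)]{BHX}
Z.~Bao, Q.~Han and X.~Xu. A leave-one-out approach to approximate message passing. \emph{Annals of Applied Probability}, 35(4), 2025.

\bibitem[Bielecki(1956)]{Bielecki}
A.~Bielecki. Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires. \emph{Bulletin de l'Acad\'emie Polonaise des Sciences}, 4, 1956.

\bibitem[Bosch(2026)]{Bosch}
D.~Bosch. A frozen Gaussian comparison for high-dimensional training dynamics. arXiv:2612.20275, 2026.

\bibitem[Celentano et~al.(2021)]{CCM}
M.~Celentano, C.~Cheng and A.~Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572, 2021.

\bibitem[Chaintron et~al.(2026)]{CCMa}
L.-P.~Chaintron, L.~Chizat and J.~Maass. Infinite ResNets are Gaussian mean ODEs. arXiv:2610.41514, 2026.

\bibitem[Chatterjee(2010)]{Chatterjee}
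S.~Chatterjee. Spin glasses and Stein's method. \emph{Probability Theory and Related Fields}, 148, 2010.

\bibitem[Chen and Lam(2021)]{CL}
W.-K.~Chen and W.-K.~Lam. Universality of approximate message passing algorithms. \emph{Electronic Journal of Probability}, 26, 2021.

\bibitem[Chizat et~al.(2024)]{CCFF}
L.~Chizat, M.~Colombo, X.~Fern\'andez-Real and A.~Figalli. Infinite-width limit of deep linear neural networks. \emph{Communications on Pure and Applied Mathematics}, 77, 2024.

\bibitem[Dandi et~al.(2026)]{DGPZ}
Y.~Dandi, D.~Gamarnik, F.~Pernice and L.~Zdeborov\'a. Rigorous asymptotics for first-order algorithms through the dynamical cavity method. arXiv:2603.14573, 2026.

\bibitem[El~Karoui(2018)]{ElKaroui}
N.~El~Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probability Theory and Related Fields}, 170, 2018.

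\bibitem[Fan et~al.(2025)]{Fan}
Z.~Fan, J.~Ko, B.~Loureiro, Y.~M.~Lu and Y.~Shen. Dynamical mean-field analysis of adaptive Langevin diffusions: propagation-of-chaos and convergence of the linear response. Preprint, 2025.

\bibitem[Han(2024)]{Han}
Q.~Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061, 2024.

\bibitem[Jones and Pesenti(2024)]{JP}
C.~Jones and L.~Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881, 2024.

\bibitem[Lee and Schnelli(2018)]{LS}
J.~O.~Lee and K.~Schnelli. Local law and Tracy--Widom limit for sparse random matrices. \emph{Probability Theory and Related Fields}, 171, 2018.

\bibitem[M\'ezard et~al.(1987)]{MPV}
M.~M\'ezard, G.~Parisi and M.~A.~Virasoro. \emph{Spin Glass Theory and Beyond}. World Scientific, 1987.

\bibitem[Nishiyama and Imaizumi(2025)]{NI}
S.~Nishiyama and M.~Imaizumi. Precise dynamics of diagonal linear networks: a unifying analysis by dynamical mean-field theory. arXiv:2510.01930, 2025.

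\bibitem[Reeves(2025)]{Reeves}
G.~Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.

\bibitem[Vershynin(2018)]{Vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Villani(2009)]{Villani}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Wang et~al.(2024)]{WZF}
T.~Wang, X.~Zhong and Z.~Fan. Universality of approximate message passing algorithms and tensor networks. \emph{Annals of Applied Probability}, 34(4), 2024.

\bibitem[Yang(2020)]{Yang}
G.~Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685, 2020.

\end{thebibliography}

\end{document}
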